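# EXACT RATES AND LOWER BOUNDS FOR THE SUPREMUM WHITTLE ESTIMATOR OF A HILBERT-VALUED LOG-INTENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frías, Torres-Signes and Ruiz-Medina estimate the correlation structure of a Hilbert-valued log-intensity by minimizing a supremum of coordinatewise Whittle contrasts. We determine how far their consistency theorem can be strengthened. Consider a Gaussian log-intensity observed at $N$ sites of a planar grid. Its coordinates are independent, with smooth, identifiable and nondegenerate spectra whose spatial dependence decays along the basis. If the supremum runs over $M\to\infty$ coordinates, no minimizer is $\sqrt N$-consistent, although $\sqrt N$-consistent estimators exist. Consistency holds if and only if $\log M=o(N)$. If coordinate $k$ has dependence of order $k^{-\beta}$ and information of order $k^{-2\beta}$ in every direction, the error has exact order
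$$\min\{M^\beta N^{-1/2},\ (\log M/N)^{1/4},\ 1\}.$$
When the rescaled information converges, we obtain the limit laws in the consistent range. For large $M$, the limit lies on the boundary of a convex body centred at the true parameter. We also give a two-coordinate model with exact rate $N^{-1/4}$, and non-Gaussian autoregressions in which the untruncated estimator is strongly consistent but arbitrarily slow.

## 1 Introduction

A Cox process is a Poisson process with a random intensity. In the log-Gaussian case, its pair correlation function is the exponential of the covariance of the log-intensity [11], so inference on clustering becomes inference on a random field. For real-valued fields, the standard parametric tool is Whittle's contrast [17]. Hannan [6] developed its asymptotic theory for time series. On a planar grid it gives the rate $\sqrt N$, with an edge bias of the same order as the standard error [5].

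For function-valued data, the spectral theory is mainly nonparametric. It includes the periodogram operator [13] and minimax rates for spatial processes [8]. Frías, Torres-Signes and Ruiz-Medina [3] introduced Cox processes driven by a Hilbert-valued log-intensity, together with a parametric estimator. They compute one Whittle contrast for each basis function and minimize the largest. Their Theorem 1 asserts strong consistency. Related supremum contrasts are used for long memory in [15] and [12], where the conclusion is weak consistency. We know of no rate, lower bound or limit law for the estimator of [3].

The closest general results concern sample minimax problems. Shapiro [16] studies their optimal values. Meitz and Shapiro [10] also derive limit laws for their solutions, when the set of active indices is fixed and finite. Quadratic growth of the population loss gives an upper bound of order $N^{-1/4}$ by a standard argument [1]. In [4, Proposition 1], such a bound is a preliminary step towards faster rates. The problem in [3] is degenerate in a different way. At the true parameter, all the population contrasts equal one and have zero gradient, and their number is unbounded.

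This paper shows that sampling noise breaks this tie in favour of a single, uniformly distributed coordinate. In infinite dimension that coordinate carries little information. The estimator follows it until an informative coordinate catches up, which happens at distance of order $(\log M/N)^{1/4}$. This description yields lower bounds for every minimizer, matching upper bounds, and limit laws. It also predicts the size of the errors in the first simulation table of [3], which are roughly sixty to ninety-five times the information bound.

Section 2 sets out the model. Section 3 treats a growing number of coordinates. Section 4 treats a fixed number, and returns to the examples of [3]. Section 5 treats the untruncated estimator. Two technical lemmas are proved in the Appendix.

## 2 The log-intensity model and the supremum contrast

Write $\int g=(2\pi)^{-2}\int_{[-\pi,\pi]^2}g(\xi)\,d\xi$ and $\hat g(z)=\int g\,e^{i\xi\cdot z}$. For $z\in\mathbb Z^2$, put $|z|=|z_1|+|z_2|$. The norm
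$$\|g\|_*=\sum_{z}(1+|z|)\,|\hat g(z)|$$
is submultiplicative and dominates the supremum norm. Positive constants $c,C$ do not depend on $k$, $N$, $M$ or $\theta$.

Let $\{\varphi_k\}$ be an orthonormal basis of a real separable Hilbert space $\mathcal H$. Let $s_k>0$ be known, with $\sum s_k^2<\infty$. The log-intensity is
$$\varkappa_y=\sum_k s_kX_k(y)\varphi_k,\qquad y\in\mathbb Z^2,$$
extended as a constant on each unit cell. For a test function $\varphi$, the Cox process has intensity $\exp\langle\varkappa_y,\varphi\rangle$.

The $X_k$ are independent centred stationary fields. Their covariances are $R_k=\hat f_k$, where $f_k=f_{k,\theta_0}$ belongs to a family
$$f_{k,\theta}=\exp\psi_{k,\theta},\qquad \psi_{k,\theta}\text{ real and even},\qquad \int\psi_{k,\theta}=0 .$$
The parameter set $\Theta\subset\mathbb R^q$ is compact and convex, and $\theta_0$ is an interior point. **The fields are Gaussian, except in Theorem 4.**

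As in [3], the log-intensity is observed on a grid, here $W=\{1,\dots,n\}^2$ with $N=n^2$. Define
$$I_k(\xi)=\frac1N\Big|\sum_{y\in W}X_k(y)e^{-i\xi\cdot y}\Big|^2,\qquad L_k(\theta)=\int \frac{I_k}{f_{k,\theta}},\qquad \sigma(\theta)=\sup_{k\le M}L_k(\theta).$$
The loss of [3] is the case $M=\infty$, and the numerical work there uses about ten coordinates. Let $\widehat\Theta$ be the set of minimizers of $\sigma$. To cover every way of choosing among them, put
$$E_N^-=\min_{\theta\in\widehat\Theta}|\theta-\theta_0|,\qquad E_N^+=\max_{\theta\in\widehat\Theta}|\theta-\theta_0| .$$
The symbol $\hat\theta_N$ denotes any measurable choice from $\widehat\Theta$.

**Remark 1.** The loss does not involve the $s_k$. Our results therefore apply also to the generalized field with $s_k\equiv1$, which is the normalization (C3) of [3]. Both simulated examples in [3] have independent coordinates, and this form is natural under (C3). If the innovations there are the one-step prediction errors, then $X_k(y)$ has prediction variance one given the past of the whole field. By the Szegő formula of [7], it also has prediction variance one given its own past. The two predictors therefore coincide.

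Write $\nabla\psi_k$ for the gradient in $\theta$ at $\theta_0$. The Fisher information per site of coordinate $k$ is
$$J_k=\tfrac12\int\nabla\psi_k\nabla\psi_k^{\top}.$$
We use the following conditions.

**(B1)** The map $\theta\mapsto\psi_{k,\theta}$ is $C^2$ for $\|\cdot\|_*$. It and its derivatives of orders one and two have norm at most $a_k$ on $\Theta$, where $a_k>0$ and $a_k\log k\to0$.

**(B2)** There is $k_0$ such that $\sum_{k\le k_0}J_k$ is positive definite, and each $\theta\ne\theta_0$ has $\psi_{k,\theta}\ne\psi_{k,\theta_0}$ for some $k\le k_0$.

**(B3)** $\operatorname{tr}J_k\ge c\,a_k^2$ for all large $k$.

**(B4)** $a_k=Ak^{-\beta}$ with $A,\beta>0$, and $k^{2\beta}J_k$ tends to a positive definite matrix $J_\infty$.

Condition (B4) implies (B3). Section 4 checks the conditions in autoregressive examples.

### 2.1 The dominant coordinate

Let $T(g)=(\hat g(y-y'))_{y,y'\in W}$, and write $X_k|_W=T(f_k)^{1/2}\eta_k$. The $\eta_k$ are independent standard Gaussian vectors in $\mathbb R^N$. For finite $M$, set
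$$Q_k=\frac{|\eta_k|^2}{N},\qquad K=\operatorname*{arg\,max}_{k\le M}Q_k .$$
The index $K$ is uniform on $\{1,\dots,M\}$. Define
$$\rho_N=\Big(\frac{4\log M}{N}\Big)^{1/4},\qquad r_N=\min\Big\{\frac1{a_K\sqrt N},\ \rho_N,\ 1\Big\}.$$
If $a_k=Ak^{-\beta}$, then $r_N$ has the same order in probability as $\min\{M^\beta N^{-1/2},\rho_N,1\}$.

## 3 Exact rate and limit laws for a growing number of coordinates

Throughout this section, $M=M_N$ is finite and tends to infinity.

**Theorem 1.** *Assume (B1)–(B3).*

*(i) We have*
$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}P(E_N^-\ge\delta r_N)=1 .$$
*In particular, $\sqrt N E_N^-\to\infty$ in probability, however slowly $M$ grows.*

*(ii) We have $E_N^+=O_P(\rho_N)$. If the smallest eigenvalue of $J_k$ is at least $ca_k^2$ for all large $k$, then $E_N^+=O_P(r_N)$. This extra condition holds when $q=1$, and under (B4).*

*(iii) If $\log M=o(N)$, then $E_N^+\to0$ almost surely. Otherwise $E_N^-$ does not tend to zero in probability.*

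For the limit laws, define
$$\mathcal B=\{u\in\mathbb R^q:\ u^\top J_ku\le1\text{ for all }k\}.$$
By (B1)–(B2), this is a compact convex neighbourhood of the origin. Let $U$ be uniform on $(0,1)$, let $G$ be an independent standard Gaussian vector in $\mathbb R^q$, and put $V=U^\beta J_\infty^{-1/2}G$.

**Theorem 2.** *Assume (B1), (B2), (B4) and $\log M=o(N)$. Suppose that $M^\beta/(\rho_N\sqrt N)\to\gamma\in[0,\infty]$.*

*(i) If $\gamma=0$, then $\sqrt N M^{-\beta}(\hat\theta_N-\theta_0)\Rightarrow V$.*

*(ii) If $0<\gamma<\infty$, then*
$$\rho_N^{-1}(\hat\theta_N-\theta_0)\Rightarrow\operatorname*{arg\,min}_{u\in\mathcal B}\,(u-\gamma V)^\top J_\infty(u-\gamma V).$$

*(iii) If $\gamma=\infty$, then*
$$\rho_N^{-1}(\hat\theta_N-\theta_0)\Rightarrow\operatorname*{arg\,max}_{u\in\mathcal B}\,u^\top J_\infty^{1/2}G .$$
*This point is almost surely unique and lies on the boundary of $\mathcal B$. For $q=1$, it equals $\pm(\max_kJ_k)^{-1/2}$, each with probability $1/2$.*

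The transition occurs when $M^\beta$ has order $(N\log N)^{1/4}$.

**Remark 2.** The lower bound passes to the Cox process. Its pair correlation for $\varphi_k$ at a lattice lag $z$ is $\exp\{s_k^2\hat f_{k,\theta}(z)\}$. By (B2), the gradients of these quantities at $\theta_0$ span $\mathbb R^q$. Hence there are $q$ of them whose joint plug-in error is comparable to $|\hat\theta_N-\theta_0|$ whenever $\hat\theta_N$ is near $\theta_0$.

### 3.1 Reduction to one coordinate

Let $\mathcal C_k(z)=N^{-1}\sum_{y,\,y+z\in W}X_k(y)X_k(y+z)$, and define
$$\Delta_k=\sup_z\frac{|\mathcal C_k(z)-R_k(z)|}{1+|z|},\qquad S_k=\frac12\int (I_k-f_k)\frac{\nabla\psi_k}{f_k},$$
$$D_k(\theta)=\int\frac{f_k}{f_{k,\theta}}-1,\qquad D(\theta)=\sup_kD_k(\theta).$$
The edge bias is described by $B_k(g)=-\sum_z|z|R_k(z)\hat g(z)$. Put
$$\mu_k=B_k(1/f_k),\qquad m_k=B_k\big(\nabla\psi_k/(2f_k)\big).$$

The first lemma is classical Whittle theory, made uniform in $k$.

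**Lemma 1.** *Assume (B1)–(B2), and let $\theta=\theta_0+h\in\Theta$. Then $|S_k|\le Ca_k\Delta_k$, and*
$$0\le D_k(\theta)\le Ca_k^2|h|^2,\qquad D_k(\theta)=h^\top J_kh+O(a_k^2|h|^3),\qquad \max_{k\le k_0}D_k(\theta)\ge c|h|^2,\tag{1}$$
$$|L_k(\theta)-1-D_k(\theta)|\le C\Delta_k,\qquad |L_k(\theta)-L_k(\theta_0)-D_k(\theta)|\le Ca_k\Delta_k,\tag{2}$$
$$L_k(\theta)-L_k(\theta_0)=-2h^\top S_k+h^\top J_kh+O(a_k\Delta_k|h|^2+a_k^2|h|^3).\tag{3}$$
*For $x\ge1$,*
$$P\Big(\Delta_k+a_k^{-1}|L_k(\theta_0)-Q_k|>C\big(\sqrt{x/N}+x/N\big)\Big)\le Ce^{-x}.\tag{4}$$
*If $k=k_N\to\infty$ and $J_k/a_k^2\to\Sigma$, then*
$$\sqrt N S_k/a_k\Rightarrow\mathcal N(0,\Sigma).\tag{5}$$
*For fixed $k$, with $Z_k$ and $G_k$ independent and standard Gaussian,*
$$\sqrt N\,\big(L_k(\theta_0)-1,\ S_k\big)\Rightarrow\big(\mu_k+\sqrt2Z_k,\ m_k+J_k^{1/2}G_k\big).\tag{6}$$

Every minimizer satisfies $\sigma(\theta)\le\sigma(\theta_0)$. So for $M\ge k_0$, (1) and (2) give
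$$(E_N^+)^2\le C\max_{k\le M}\Delta_k.\tag{7}$$

Put $\ell=\log M$ and $\omega(s)=s-\log(1+s)$. Let $t>0$ solve $N\omega(t)=2\ell$. Write $Q_{(1)}>Q_{(2)}$ for the two largest of $Q_1,\dots,Q_M$.

**Lemma 2.** *We have $\max(\rho_N^2,\rho_N^4/2)\le t\le\rho_N^2+\rho_N^4$. Moreover,*
$$Q_{(1)}=1+t+o_P(t),\qquad P\Big(\max_{k\le\sqrt M}Q_k\le1+\tfrac34t\Big)\to1,\qquad \frac{t/\ell}{Q_{(1)}-Q_{(2)}}=O_P(1).$$

The next lemma is the main step. It places no restriction on the growth of $M$.

**Lemma 3.** *Assume (B1)–(B2), and fix $\varepsilon\in(0,1)$. With probability tending to one,*
$$\sigma=L_K\ \text{ on }\ \Theta_\varepsilon:=\{\theta\in\Theta:D(\theta)\le(1-\varepsilon)t\},\qquad\text{and}\qquad D\le(1+\varepsilon)t\ \text{ on }\ \widehat\Theta .$$

*Proof.* Apply (4) with $x=2\ell$, noting that $\sqrt{x/N}+x/N\le2t$. By a union bound and (2), with probability tending to one,
$$|L_k(\theta)-Q_k-D_k(\theta)|\le Ca_kt\qquad(k\le M,\ \theta\in\Theta).$$
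By (1), $D_k\le Ca_k^2\max_{j\le k_0}D_j$. Hence, on the same event,
$$|L_k(\theta)-Q_k|\le C_1a_kt\qquad(k\le M,\ \theta\in\Theta_\varepsilon).\tag{8}$$
Since $a_k\to0$, we can fix $k_1\ge k_0$ such that $D=\max_{k\le k_1}D_k$ on $\Theta$, and $C_1a_k\le1/8$ for $k>k_1$. With probability tending to one, $K>\sqrt M$. We compare $L_K$ on $\Theta_\varepsilon$ with three groups of coordinates.

* Let $\sqrt M<k\le M$. By (B1), the right side of (8) is $o(t/\ell)$, uniformly in these $k$. By Lemma 2, it is less than $(Q_{(1)}-Q_{(2)})/2$ with probability tending to one. So $L_K$ is the largest contrast in this group. Also $L_K=1+t+o_P(t)$, uniformly on $\Theta_\varepsilon$.
* Let $k_1<k\le\sqrt M$. Lemma 2 and (8) give $L_k\le1+7t/8$.
* Let $k\le k_1$. By (2) and (4), $L_k\le1+(1-\varepsilon)t+O_P(N^{-1/2})$. Here $N^{-1/2}=o(t)$.

This proves the first assertion. For $\theta\in\widehat\Theta$, the coordinates $k\le k_1$ then give
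$$1+D(\theta)-O_P(N^{-1/2})\le\sigma(\theta)\le\sigma(\theta_0)=1+t+o_P(t),$$
which proves the second. ∎

Coordinate $K$ is selected by a large deviation, so Lemma 1 does not apply to it directly. However, the selection uses only the lengths of the $\eta_k$, and these are independent of their directions.

Let $Q'$ be a copy of $Q_1$ independent of the data. Then $\tilde\eta=(Q'/Q_K)^{1/2}\eta_K$ is standard Gaussian and independent of $K$. Compute $\tilde L,\tilde S,\tilde\Delta$ as for coordinate $K$, but from the array $T(f_K)^{1/2}\tilde\eta$. Given $K=k$, these have the unconditional law of $L_k,S_k,\Delta_k$. In particular, (4) gives $\tilde\Delta=O_P(N^{-1/2})$. By (3),
$$\Lambda(h):=\tilde L(\theta_0+h)-\tilde L(\theta_0)=-2h^\top\tilde S+h^\top J_Kh+O(a_K\tilde\Delta|h|^2+a_K^2|h|^3).\tag{9}$$

The function $\tilde L=(Q'/Q_K)L_K$ is a positive multiple of $L_K$, and $L_K\le\sigma$ everywhere. Lemma 3 therefore gives, with probability tending to one,
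$$\Lambda(\hat h)\le\Lambda(h)\quad\text{whenever }\theta_0+\hat h\in\widehat\Theta\text{ and }\theta_0+h\in\Theta_\varepsilon .\tag{10}$$

### 3.2 Proof of Theorem 1

(i) Put $Y=\sqrt N\tilde S/a_K$. We first show that $1/|Y|=O_P(1)$. Suppose not. Conditioning on $K$, we find a subsequence, indices $k_N\to\infty$ and numbers $\delta_N\to0$ for which $P(\sqrt N|S_{k_N}|/a_{k_N}\le\delta_N)$ stays away from zero. Along a further subsequence, $J_{k_N}/a_{k_N}^2\to\Sigma$, and $\Sigma\neq0$ by (B3). This contradicts (5).

We have $r_N\le\min(1,\sqrt t)$. So by (1), for all small fixed $\delta$, the ball of radius $\delta r_N$ about $\theta_0$ lies in $\Theta_{1/2}$. Also $\sqrt Na_Kr_N\le1$. Thus (9) gives, for $|h|\le\delta r_N$,
$$\Big|\frac{\sqrt N}{a_K}\Lambda(h)+2h^\top Y\Big|\le C_2\,\delta\,(1+\sqrt N\tilde\Delta)\,|h| .$$

Consider the event $C_2\delta(1+\sqrt N\tilde\Delta)\le|Y|$. The lower limit of its probability tends to one as $\delta\downarrow0$. On this event, $\sqrt N\Lambda(h)/a_K$ is at most $-\delta r_N|Y|$ at the point $h=\delta r_NY/|Y|$. For $|h|<\delta r_N/3$, it is at least $-3|h||Y|$, which is larger. By (10), $E_N^-\ge\delta r_N/3$.

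Finally, $a_K\to0$ in probability and $\sqrt N\rho_N\to\infty$. Hence $\sqrt Nr_N\to\infty$ in probability.

(ii) Lemmas 2 and 3, the last bound in (1), and compactness give $E_N^+=O_P(\min(\rho_N,1))$. For the second assertion, we may pass to subsequences and treat two cases.

If $\rho_N\to0$, then (9) and (10) give, uniformly over minimizers,
$$0\ge\Lambda(\hat h)\ge-O_P(1)\,a_KN^{-1/2}|\hat h|+(c-o_P(1))\,a_K^2|\hat h|^2 .$$
Thus $a_K\sqrt NE_N^+=O_P(1)$.

If $\rho_N\ge c$, then $N\le C\ell$, and (B1) gives $a_K\sqrt N\to0$ in probability. So $r_N$ is bounded below by a constant with probability tending to one, and the assertion follows from compactness.

(iii) Let $\log M=o(N)$. Apply (4) with $x=\ell+\log N$, and take a union bound over $k\le M$. The exceptional probabilities are $O(n^{-2})$. By the Borel–Cantelli lemma, $\max_{k\le M}\Delta_k\to0$ almost surely, and (7) applies.

Otherwise $\rho_N\ge c$ along a subsequence. There $r_N$ is bounded below, as just shown, and (i) rules out consistency. ∎

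### 3.3 Proof of Theorem 2

Put $\tau_N=\min(\rho_N,M^\beta N^{-1/2})$, which tends to zero. Put also
$$b_N=\tau_N\sqrt NM^{-\beta}\longrightarrow b=\min(1,1/\gamma).$$
Since (5) holds along every sequence $k_N\to\infty$, conditioning on $K$ gives
$$\big(K/M,\ \sqrt NK^\beta\tilde S\big)\Rightarrow\big(U,\ J_\infty^{1/2}G\big).$$
By (9), uniformly for bounded $u$,
$$\frac{\sqrt NK^\beta}{\tau_N}\Lambda(\tau_Nu)=-2u^\top\sqrt NK^\beta\tilde S+b_N(K/M)^{-\beta}\,u^\top K^{2\beta}J_Ku+O_P(\tau_N).$$
This process converges in law to
$$\Lambda_\infty(u)=-2u^\top J_\infty^{1/2}G+b\,U^{-\beta}u^\top J_\infty u .$$

Lemma 2 gives $t\sim\rho_N^2$. Hence by (1), locally uniformly in $u$,
$$D(\theta_0+\tau_Nu)/t\to\min(1,\gamma)^2\sup_ku^\top J_ku .$$
Let $\mathcal B_\gamma=\mathcal B/\min(1,\gamma)$, with $\mathcal B_0=\mathbb R^q$.

By Theorem 1(ii), $(\hat\theta_N-\theta_0)/\tau_N$ is tight. Let $(\hat u,U,G)$ be any joint subsequential limit. As $\varepsilon$ is arbitrary, Lemma 3 gives $\hat u\in\mathcal B_\gamma$. By (10), almost surely $\Lambda_\infty(\hat u)\le\Lambda_\infty(u)$ for all $u$ in a countable dense subset of the interior of $\mathcal B_\gamma$. So $\hat u$ minimizes $\Lambda_\infty$ on $\mathcal B_\gamma$.

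If $\gamma<\infty$, then $b>0$. The unique minimizer is the projection of $V/b$ onto $\mathcal B_\gamma$ in the $J_\infty$ metric. This proves (i), and (ii) follows because $\tau_N/\rho_N\to\min(1,\gamma)$.

If $\gamma=\infty$, then $\Lambda_\infty$ is linear and almost surely nonzero, so its minimizers lie on the boundary of $\mathcal B$. The minimizer is unique whenever the support function of $\mathcal B$ is differentiable at $J_\infty^{1/2}G$. A finite convex function is differentiable almost everywhere, so (iii) follows. ∎

## 4 A fixed number of coordinates, and examples

**Theorem 3.** *Fix $M\ge2$. Assume the smoothness in (B1) for $k\le M$, and (B2) with $k_0\le M$. Then $E_N^+=O_P(N^{-1/4})$. If $J_1,\dots,J_M$ are all positive definite, then*
$$\sqrt N(\hat\theta_N-\theta_0)\Rightarrow\sum_{k\le M}p_k\,\mathcal N(J_k^{-1}m_k,\ J_k^{-1}).\tag{11}$$
*The right side is a mixture. Its weight $p_k$ is the probability that $k$ maximizes $\mu_j+\sqrt2Z_j$ over $j\le M$, for independent standard Gaussian $Z_j$.*

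*Proof.* The first assertion follows from (4) and (7).

Let $K'$ maximize $L_k(\theta_0)$. By (6), $\sqrt N$ times its lead over the other coordinates has an almost surely positive limit in law. By (3), each $L_k$ varies by at most $(C\delta^2+o_P(1))N^{-1/2}$ on the ball $|h|\le\delta N^{-1/4}$. Hence
$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}P\big(\sigma=L_{K'}\text{ on }\{|\theta-\theta_0|\le\delta N^{-1/4}\}\big)=1.\tag{12}$$

Now let every $J_k$ be positive definite. We have $L_{K'}(\hat\theta_N)\le\sigma(\theta_0)=L_{K'}(\theta_0)$, so (3) gives $\hat\theta_N-\theta_0=O_P(N^{-1/2})$. By (12), with probability tending to one, $L_{K'}(\hat\theta_N)\le L_{K'}(\theta_0+J_{K'}^{-1}S_{K'})$. Completing the square in (3) gives
$$\hat\theta_N-\theta_0=J_{K'}^{-1}S_{K'}+o_P(N^{-1/2}).$$
Since $Z_k$ and $G_k$ are independent in (6), this proves (11). ∎

The examples use the separable first-order spatial autoregression of [3, Section 4], a spatial form of the Hilbertian autoregression of [2]:
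$$f_{k,\theta}(\xi)=\prod_{j=1}^2\big|1-\lambda_{k,j}(\theta)e^{i\xi_j}\big|^{-2},\qquad\sup_{k,j,\theta}|\lambda_{k,j}(\theta)|<1 .$$
Here $\psi_{k,\theta}=2\sum_j\sum_{m\ge1}\lambda_{k,j}^m\cos(m\xi_j)/m$. Thus $a_k$ may be taken proportional to any bounded sequence that dominates the $\lambda_{k,j}$ and their first two derivatives. Also
$$J_k=\sum_{j=1}^2\frac{\nabla\lambda_{k,j}\nabla\lambda_{k,j}^\top}{1-\lambda_{k,j}^2}.$$

*Example 1.* The eigenvalues in Example 1 of [3] are
$$\lambda_{k,1}=\frac{\theta^2}{\pi^2k^{1.1}},\qquad\lambda_{k,2}=\frac{\theta^2}{\pi^2k^{1.2}},\qquad\theta_0=1 .$$
Use them for all $k$, and take $\Theta=[0.7,3]$ so that they stay below one. Then (B1)–(B4) hold with $\beta=1.1$, and Theorems 1 and 2 apply.

For $M=10$, direct calculation gives $J_k^{-1}m_k=-1/2$ and
$$\mu_k=2\sum_j\frac{\lambda_{k,j}^2}{1-\lambda_{k,j}^2}<0.05 .$$
So the $p_k$ are close to $1/10$. The second moment of (11), and the inverse of the total information, are
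$$\sum_{k\le10}p_k\big(J_k^{-1}+\tfrac14\big)\approx840,\qquad\Big(\sum_{k\le10}J_k\Big)^{-1}\approx8.6 .$$
Multiplying the mean square errors in Table 1 of [3] by $N$ gives the following values.

| $n$ | 200 | 250 | 300 | 350 | 400 | 450 | 500 | 550 |
|---|---|---|---|---|---|---|---|---|
| $N\times$ M.S.E. | 772 | 588 | 657 | 796 | 816 | 608 | 500 | 575 |

They have the order of magnitude predicted by (11). The comparison is only indicative. Each entry rests on 100 runs, and in [3] the basis and the truncation also vary with $\theta$.

*Example 2.* In Example 2 of [3], $\lambda_{k,j}=\theta_{j,1}/(k+\theta_{j,2})$, with
$$(\theta_{1,1},\theta_{1,2},\theta_{2,1},\theta_{2,2})\in[0.7,1.3]\times[1.3,1.9]\times[1.2,1.8]\times[0.9,1.5].$$
Conditions (B1) and (B3) hold with $a_k=A/k$. The parameter is a smooth function of the eigenvalues with $k=1,2$, so (B2) holds with $k_0=2$.

We claim that $E_N^+$ has exact order $(\log M/N)^{1/4}$ in probability, both for fixed $M\ge2$ and for $M\to\infty$ with $\log M=o(N)$. The upper bound is in Theorems 1 and 3.

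For the lower bound, use (12) or Lemma 3. With probability close to one for small $\delta$, $\sigma$ equals a single $L_k$ on the ball of radius $\delta\rho_N$ about $\theta_0$. This $L_k$ is constant along each line $\theta_{1,1}=\lambda(k+\theta_{1,2})$ with the other two parameters fixed, and one such line passes through every point. If the ball contains a minimizer, it therefore contains a chord of minimizers reaching its boundary. In either case, $E_N^+\ge\delta\rho_N$.

*Example 3.* The rate $N^{-1/4}$ can hold for every minimizer. Let $\mathcal H=\mathbb R^2$, $M=2$, $s_1=s_2=1$, $\Theta=[-\frac12,\frac12]^2$ and $\theta_0=0$. Take
$$(\lambda_{1,1},\lambda_{1,2})=(\theta_1,\theta_2^3),\qquad(\lambda_{2,1},\lambda_{2,2})=(\theta_1^3,\theta_2).$$
In the coordinate basis, this model meets the hypotheses of Theorem 1 of [3]. Its total information $J_1+J_2$ is the identity. Nevertheless, with $Z$ standard Gaussian,
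$$\sqrt N\,|\hat\theta_N|^2\Rightarrow2|Z| .$$

To prove this, write $\hat\theta_N=(\hat\theta_1,\hat\theta_2)$, which is $O_P(N^{-1/4})$ by Theorem 3. Suppose that $L_1(\hat\theta_N)>L_2(\hat\theta_N)$. Then $\hat\theta_N$ is a local minimizer of $L_1$. The map $\theta\mapsto(\theta_1,\theta_2^3)$ is a homeomorphism, so the derivative of $L_1$ in $\lambda_{1,2}$ vanishes there. As $X_1$ is white noise, this gives
$$\hat\theta_2^3=\frac{\int I_1\,|1-\hat\theta_1e^{i\xi_1}|^2\cos\xi_2}{\int I_1\,|1-\hat\theta_1e^{i\xi_1}|^2}=\mathcal C_1(0,1)+o_P(N^{-1/2}).$$
The left side is $O_P(N^{-3/4})$, whereas $\sqrt N\mathcal C_1(0,1)\Rightarrow\mathcal N(0,1)$. So this case has probability tending to zero. By symmetry, $L_1(\hat\theta_N)=L_2(\hat\theta_N)$ with probability tending to one.

By (3), $L_k(\hat\theta_N)=L_k(0)+\hat\theta_k^2+O_P(N^{-3/4})$. The common value is at most $L_{K'}(0)$, so $\hat\theta_{K'}^2=O_P(N^{-3/4})$. Therefore
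$$|\hat\theta_N|^2=|L_1(0)-L_2(0)|+O_P(N^{-3/4}).$$
The claim follows from (6), since $\mu_1=\mu_2=0$.

## 5 The untruncated estimator

Let $M=\infty$. For Gaussian fields satisfying (B1), we have $L_k(\theta)\ge e^{-2a_k}Q_k$. The $Q_k$ are i.i.d. and unbounded, so $\sigma\equiv\infty$ almost surely.

Theorem 1 of [3] is also stated for non-Gaussian linear fields. For these the loss can be finite and the estimator consistent, but no rate can be guaranteed.

**Theorem 4.** *Let $M=\infty$, $\Theta=[-\frac12,\frac12]$ and $\mathbf e=(1,0)$. Consider*
$$X_k(y)=\theta_0k^{-2}X_k(y-\mathbf e)+\epsilon_k(y).$$
*For every positive sequence $v_N\to0$, there are independent, symmetric, uniformly bounded innovations of variance one, identically distributed in $y$, such that for every $\theta_0\in(-\frac12,\frac12)$,*
$$E_N^+\to0\qquad\text{and}\qquad E_N^-/v_N\to\infty\qquad\text{almost surely}.$$

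*Proof.* Define
$$\delta_k=\min\Big\{\tfrac12,\ k^{-1/2}+\sup_{N:\,8^N\ge k}\max(v_N,N^{-1/8})\Big\}.$$
This sequence is nonincreasing, tends to zero, and satisfies $\delta_k\ge k^{-1/2}/2$. For large $N$,
$$d_N:=\tfrac12\delta_{8^N}\ge\tfrac12\max(v_N,N^{-1/8}).$$
Let $\epsilon_k(y)=\pm\sqrt{1+\delta_k\zeta_k(y)}$. Here the signs are fair, the $\zeta_k(y)$ are uniform on $[-1,1]$, and all are independent.

In this model,
$$L_k(\theta)=(1+\theta^2k^{-4})\,\mathcal C_k(0)-2\theta k^{-2}\mathcal C_k(\mathbf e),$$
$$D_k(\theta)=\frac{(\theta-\theta_0)^2k^{-4}}{1-\theta_0^2k^{-4}}\le D_1(\theta)\le\tfrac43(\theta-\theta_0)^2 .$$
Put
$$A_k=\frac1N\sum_{y\in W}\epsilon_k(y)^2,\qquad A_k'=\frac1N\sum_{y,\,y+\mathbf e\in W}\epsilon_k(y)\epsilon_k(y+\mathbf e).$$
We have $|X_k|\le C$ and $|X_k-\epsilon_k|\le Ck^{-2}$. Hence, for a constant $C_0$ and all $\theta\in\Theta$,
$$|L_k(\theta)-A_k|+|\mathcal C_k(\mathbf e)-A_k'|\le C_0k^{-2},\qquad\mathcal C_k(0)\le C_0,\qquad|A_k-1|\le\delta_k.\tag{13}$$
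The $L_k$ are uniformly bounded and uniformly Lipschitz, so $\sigma$ attains its minimum.

*Step 1: consistency.* Each of $\mathcal C_k(0)$ and $\mathcal C_k(\mathbf e)$ is an average of $n$ independent bounded row averages, with bias $O(1/n)$. Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely,
$$\max_{k\le N^4}\Big\{|A_k-1|+\sup_\Theta|L_k-1-D_k|\Big\}=O\big(\sqrt{\log n/n}\big)=o(d_N).\tag{14}$$
By (13), $L_k\to1$ uniformly over $k>N^4$ and $\theta\in\Theta$. Thus $\sigma\to1+D_1$ uniformly, and $E_N^+\to0$ almost surely.

*Step 2: a remote coordinate has the largest innovations.* For each $k$, the probability that $\zeta_k(y)\ge1/2$ throughout $W$ is $4^{-N}$. This happens for some $k\le8^N$, except with probability at most $\exp(-2^N)$. So almost surely, for large $N$, $\sup_kA_k\ge1+d_N$. Since $A_k\to1$ as $k\to\infty$, the supremum is attained at some index $\kappa$. By (14), $\kappa>N^4$.

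*Step 3: it dominates the other remote coordinates.* Condition on all innovations except $\epsilon_j(1,1)$. This shows that $A_j$ and $A_j'$ have densities bounded by $CN/\delta_j$. For $A_j'$, we use that the corner site enters just one product, whose other factor has modulus at least $2^{-1/2}$.

Also, $A_j$ is independent of $\sup_{k>j}A_k$. So the probability that some $j>N^4$ satisfies
$$\Big|A_j-\sup_{k>j}A_k\Big|\le2C_0j^{-2}\qquad\text{or}\qquad|A_j'|\le2C_0j^{-2}$$
is at most $CN\sum_{j>N^4}j^{-3/2}\le Cn^{-2}$. Almost surely, there is no such $j$ for large $N$.

It follows that $A_\kappa-A_k>2C_0\min(k,\kappa)^{-2}$ for every $k>N^4$ other than $\kappa$. By (13), $L_\kappa>L_k$ on $\Theta$ for these $k$. Moreover, $|\mathcal C_\kappa(\mathbf e)|>C_0\kappa^{-2}$. Hence
$$L_\kappa'(\theta)=2\kappa^{-2}\big(\theta\kappa^{-2}\mathcal C_\kappa(0)-\mathcal C_\kappa(\mathbf e)\big)$$
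has no zero in $\Theta$.

*Step 4: no minimizer is near $\theta_0$.* On the interval $(\theta-\theta_0)^2\le d_N/2$, (14) gives $L_k\le1+\frac23d_N+o(d_N)$ for $k\le N^4$. Meanwhile $L_\kappa\ge1+d_N-C_0N^{-8}$. So for large $N$, $\sigma$ equals the strictly monotone function $L_\kappa$ on this interval. The interior of the interval then contains no minimizer, and
$$E_N^-\ge\sqrt{d_N/2}\ge\tfrac12\sqrt{v_N}.\qquad∎$$

## 6 Concluding remarks

These lower bounds concern the estimator of [3], not the statistical model. In the Gaussian case under (B1)–(B2), relations (1)–(4) show that the minimizer of $\sum_{k\le k_0}L_k$ is $\sqrt N$-consistent, as in the classical theory [5]. In Theorem 4, the ratio $\mathcal C_1(\mathbf e)/\mathcal C_1(0)$ has the same property. The loss of accuracy therefore comes from the supremum. Adding coordinates adds information, yet makes this estimator worse.

We have worked on a planar grid with the log-intensity observed. In higher lattice dimensions, the edge bias exceeds the sampling noise and can itself decide which coordinate dominates. That case, and the differently normalized long-memory contrasts of [12, 15], are not covered here.

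## Appendix. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $w=\psi_{k,\theta_0}-\psi_{k,\theta}$. Then $\int w=0$, so
$$D_k=\int(e^w-1-w)\ge0,$$
with equality only if $w=0$. Uniformly in $\xi$, $|w|\le Ca_k|h|$ and $w=-h^\top\nabla\psi_k+O(a_k|h|^2)$. This gives the first two statements in (1). The third follows near $\theta_0$ from the positivity of $\sum_{k\le k_0}J_k$, and elsewhere from identifiability and compactness.

For even $g$, we have $\int I_kg=\sum_z\hat g(z)\mathcal C_k(z)$. Hence
$$\Big|\int(I_k-f_k)g\Big|\le\Delta_k\|g\|_* .$$
Submultiplicativity and Taylor's formula give
$$\|1/f_{k,\theta}\|_*\le C,\qquad\|1/f_{k,\theta}-1/f_k\|_*\le Ca_k|h|,$$
$$\|1/f_{k,\theta}-1/f_k+h^\top\nabla\psi_k/f_k\|_*\le Ca_k|h|^2 .$$
These bounds yield (2) and (3). The bound on $S_k$ follows from $\|\nabla\psi_k/f_k\|_*\le Ca_k$.

Next,
$$E\,\mathcal C_k(z)=(1-|z_1|/n)_+(1-|z_2|/n)_+R_k(z),\qquad\sum_z|z||R_k(z)|\le\|f_k-1\|_*\le Ca_k .$$
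Therefore $|E\,\mathcal C_k(z)-R_k(z)|\le Ca_kN^{-1/2}$, and
$$\sqrt N\int(EI_k-f_k)g=O(a_k\|g\|_*).\tag{15}$$
For fixed $k$ and $g$, the left side tends to $B_k(g)$ by dominated convergence.

We use the Hanson–Wright inequality [14] in the following form (see also [9]). If $\eta$ is standard Gaussian in $\mathbb R^N$ and $H$ is an $N\times N$ matrix with operator norm $\|H\|$, then for $x>0$,
$$P\Big(N^{-1}|\eta^\top H\eta-\operatorname{tr}H|>C\|H\|\big(\sqrt{x/N}+x/N\big)\Big)\le2e^{-x}.$$

The eigenvalues of $T(g)$ lie between $\min g$ and $\max g$. So $N\mathcal C_k(z)$ is a quadratic form in $\eta_k$ with $\|H\|\le e^{a_k}$. Apply the inequality with $x+3\log(1+|z|)$ in place of $x$, and sum over $z\in\mathbb Z^2$. Together with the bias bound, this controls $\Delta_k$ as in (4).

Likewise, $N(L_k(\theta_0)-Q_k)$ is the quadratic form with matrix
$$H=T(f_k)^{1/2}T(1/f_k)T(f_k)^{1/2}-\mathrm{Id},\qquad\|H\|\le e^{2a_k}-1\le Ca_k .$$
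By (15), $L_k(\theta_0)-Q_k$ has mean $O(a_kN^{-1/2})$. This completes the proof of (4).

For the limit theorems, let $g$ be real and even with $\|g\|_*\le C$. Both $g$ and $k$ may depend on $N$. Diagonalization shows that $\sqrt N\int(I_k-EI_k)g$ has the law of $N^{-1/2}\sum_{j\le N}\nu_j(Z_j^2-1)$, with $|\nu_j|\le C$. Its variance is $2N^{-1}\operatorname{tr}[(T(f_k)T(g))^2]$.

Expand this trace over lags $z^{(1)},\dots,z^{(4)}$ summing to zero. For each choice of lags, the number of admissible starting sites differs from $N$ by at most $3n\sum_i|z^{(i)}|$. So the variance equals
$$2\int f_k^2g^2+O\big(n^{-1}\|f_k\|_*^2\|g\|_*^2\big).$$
Whenever it converges, Lyapunov's theorem gives a centred Gaussian limit, possibly degenerate.

For (5), take $g=u^\top\nabla\psi_k/(2a_kf_k)$ with $u\in\mathbb R^q$. The bias (15) then vanishes in the limit. For (6), take linear combinations of $1/f_k$ and the components of $\nabla\psi_k/(2f_k)$. The limiting cross-covariance is $\int\nabla\psi_k=0$. ∎

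*Proof of Lemma 2.* For $s>0$,
$$\omega(s)=s^2\int_0^1\frac{u\,du}{1+us}.$$
The function $\omega$ is convex, $\omega(s)/s^2$ is decreasing, and
$$\frac{s^2}{2(1+s)}\le\omega(s)\le\min(s^2/2,\ s).$$
Since $\omega(t)=\rho_N^4/2$, the bounds on $t$ follow. We also obtain
$$\frac{Nt}{1+t}\le\frac{4\ell}{t},\qquad\frac{\sqrt N\,t}{1+t}\to\infty,\qquad\frac t\ell\to0.\tag{16}$$

Chernoff's bound gives $P(Q_1>1+s)\le e^{-N\omega(s)/2}$. We have $\omega((1+\varepsilon)t)\ge(1+\varepsilon)\omega(t)$ and $\omega(3t/4)\ge9\omega(t)/16$. Therefore
$$P\big(Q_{(1)}>1+(1+\varepsilon)t\big)\le M^{-\varepsilon},\qquad P\Big(\max_{k\le\sqrt M}Q_k>1+\tfrac34t\Big)\le M^{-1/16}.$$

The density of $Q_1-1$ is
$$p(s)=c_N(1+s)^{-1}e^{-N\omega(s)/2},$$
where $c_N\sim\sqrt{N/(4\pi)}$ by Stirling's formula. For $\varepsilon<1/2$, integrate over $[(1-2\varepsilon)t,(1-\varepsilon)t]$ and use convexity. This gives
$$M\,P\big(Q_1>1+(1-2\varepsilon)t\big)\ge c\,\varepsilon\,\frac{\sqrt N\,t}{1+t}\,M^{\varepsilon}\to\infty .$$
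By independence, $Q_{(1)}=1+t+o_P(t)$.

It remains to bound the gap. For $0\le s\le3t$ and large $N$, (16) gives
$$-(\log p)'(s)=\frac{1+Ns/2}{1+s}\le1+\frac{3Nt}{2(1+t)}\le\frac{7\ell}{t}.$$
Integrating $p$ over $[s,s+t/\ell]$, we find that the hazard rate $p(s)/P(Q_1-1>s)$ is at most $e^7\ell/t$ on $[0,2t]$.

With probability tending to one, $Q_{(2)}-1\in[0,3t/2]$, because $P(Q_1>1)\to1/2$ and $Q_{(2)}<Q_{(1)}$. Given $Q_{(2)}$, the variable $Q_{(1)}$ has the law of $Q_1$ conditioned to exceed that value. The hazard bound then gives, for every $\varepsilon>0$,
$$P\big(Q_{(1)}-Q_{(2)}\le\varepsilon t/\ell\big)\le e^7\varepsilon+o(1).\qquad∎$$
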